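# Exact structural conditions for oscillatory instability in delay-free multi-population rate networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A negative cycle is needed for a rate network to oscillate stably, but many wiring diagrams with such a cycle can never lose their resting state. We determine exactly which diagrams can, for delay-free networks with freely chosen weights, inputs and time constants. The diagram must contain one of three motifs:

- a negative cycle of at least three nodes;
- an excitatory–inhibitory (EI) pair that shares exactly one node with a positive cycle;
- a positive cycle, strongly connected to an EI pair, that satisfies a new *rule of five*.

With one of these motifs, a sigmoidal network can have a single, unstable fixed point, and a Wilson–Cowan network can also have a stable limit cycle. Without them, a stable fixed point exists whenever all fixed points are regular. The same dichotomy for fixed points holds for threshold-linear networks that obey Dale's law and fall silent without input. The criterion is decidable in polynomial time. It also identifies all sign patterns of leaky nodes in which a stable state can undergo a Hopf bifurcation.

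## Introduction

Anatomy tells us which neural populations are connected and with what sign. It tells us much less about weights and time constants. One would therefore like to read from the wiring alone whether a circuit can be driven into oscillation.

The classical answer is the rule of ***Thomas*** (*1981*), proved for smooth systems by ***Snoussi*** (*1998*) and ***Gouzé*** (*1998*): stable oscillations require a negative cycle of at least two nodes. ***Zang et al.*** (*2023*) studied threshold-linear networks (TLNs) made of a single cycle. They showed that a strong negative cycle of three or more nodes gives bounded activity with no stable fixed point. They then searched the basal ganglia for oscillators by listing negative cycles. They also observed that an isolated EI pair is a negative cycle that cannot oscillate.

This leaves open which wiring diagrams can lose all their stable fixed points. The difficulty lies in the EI pairs, which are common in neural circuits. Whether a pair can destabilize a network depends on the positive cycles around it, including distant ones.

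Several partial answers are known. ***Nozari et al.*** (*2022*) took the absence of stable fixed points as the criterion for oscillation, and analysed EI pairs, networks with one inhibitory node, inhibitory networks and coupled pairs. ***Retnaraj et al.*** (*2026*) certify global stability from the values of the weights. For linear systems, ***Quirk and Ruppert*** (*1965*) described the sign patterns that are always stable. Imaginary eigenvalues have been studied for trees (***Jeffries and van den Driessche***, *1988*) and for small patterns (***Culos et al.***, *2016*). For networks of any size there are sufficient conditions that exclude Hopf bifurcations (***Angeli et al.***, *2014*) or produce them (***Blokhuis et al.***, *2025*). We know of no earlier condition that is necessary and sufficient for all graphs.

Here we give such a condition. Two of its three motifs are the familiar delayed and amplified negative feedback loops (***Novák and Tyson***, *2008*). The third is a resonance between an EI pair and a *positive* cycle. The main work is to prove that there is no fourth.

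## Results

### Structural conditions for losing the resting state

#### Intuition behind the criterion

A leaky node delays a sinusoid by less than a quarter of a period. A negative cycle reinforces a signal that comes back half a period late, so it needs three nodes.

A positive cycle reinforces a signal that comes back a full period late, so it needs five nodes. By itself such a cycle amplifies constant signals more than oscillating ones, and it becomes a switch before it can oscillate. An EI pair changes this, because it acts as a resonator that favours one nonzero frequency.

A resonator attached to a single node of the cycle has a second effect. That node can now lag by up to half a period, and so it counts twice.

#### Network model

We consider

$$\tau_i\frac{dx_i}{dt}=-x_i+\phi\Big(\sum_{j=1}^nW_{ij}x_j+b_i\Big),\qquad i\in[n],\tag{1}$$

with time constants $\tau_i>0$ and constant inputs $b_i$.

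The wiring diagram $G$ is a signed directed graph on $[n]$, with at most one edge $j\to i$ for each ordered pair. Loops are allowed. We say that $W$ *has graph $G$* if $W_{ij}$ has the sign of the edge $j\to i$, and vanishes when there is no such edge. The graph obeys *Dale's law* if the edges leaving any one node all have the same sign.

We use two kinds of transfer function.

- A *sigmoid* is a bounded, nondecreasing Lipschitz function $\phi$ that attains its Lipschitz constant as a slope $\phi'(u_0)>0$ and is $C^1$ near $u_0$. Examples are the Wilson–Cowan logistic function and the threshold-linear function with saturation. After rescaling $W$ and $b$ we may take $\phi'(u_0)=1$.
- In a *TLN*, $\phi=[\cdot]_+$ and $x\ge0$. To exclude runaway activity we consider *fading* TLNs, in which every solution tends to $0$ when $b$ is set to $0$.

A fixed point is *regular* if $\phi$ is $C^1$ near each node's input and the Jacobian is invertible. If $\phi$ is $C^1$ or piecewise linear, all fixed points are regular for almost every $b$, by Sard's theorem applied to $u\mapsto u-W\phi(u)$. A matrix is *stable* if all its eigenvalues have negative real part, and a fixed point is stable if its Jacobian is.

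Cycles are directed and simple, and loops count as cycles of length one. The sign of a cycle is the product of the signs of its edges. An *EI pair* is a negative cycle of length two.

Let $a$ be a node of a cycle $C$, and delete the other nodes of $C$ from $G$. We call $a$ *resonant for $C$* if its strong component in the remaining graph contains an EI pair. We write $r(C)$ for the number of resonant nodes of $C$.

#### Analytical results

**Definition.** The graph $G$ is *oscillatory* if it contains at least one of the following.

- **(O1)** A negative cycle with at least three nodes.
- **(O2)** A positive cycle that shares exactly one node with an EI pair.
- **(O3)** A positive cycle $C$, in the same strong component as an EI pair, that satisfies the rule of five:
$$|C|+r(C)\ge5.$$

Otherwise $G$ is *calm*.

**Theorem 1.** *Let $\phi$ be a sigmoid.*

*(a) If $G$ is calm, every network (1) with graph $G$ whose fixed points are all regular has a stable fixed point.*

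*(b) If $G$ is oscillatory, there are weights with graph $G$, inputs and time constants for which (1) has exactly one fixed point, which is regular and unstable. All solutions are bounded and almost none converges.*

*(c) Suppose in (b) that $\phi$ is smooth and $\phi'''(u_0)<0$, as in the Wilson–Cowan model. Then the network can be chosen to have, in addition, a stable limit cycle.*

**Theorem 2.** *(a) If $G$ is calm, every fading TLN with graph $G$ whose fixed points are all regular has a stable fixed point.*

*(b) If $G$ is oscillatory and obeys Dale's law, some fading TLN with graph $G$ and suitable time constants has exactly one fixed point, which has full support and is regular and unstable. All solutions are bounded and almost none converges.*

Both results rest on a statement about the Jacobian $J=T^{-1}(W-I)$, where $T=\mathrm{diag}(\tau_i)$.

**Theorem 3.** *The following are equivalent, where $W$ ranges over all matrices with graph $G$ and $T$ over all positive diagonal matrices.*

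1. *$G$ is calm.*
2. *Whenever $J$ is not stable, every eigenvalue of maximal real part is real.*
3. *$J$ is stable if and only if all principal minors of $I-W$ are positive.*

*Remark* 1. Statements 2 and 3 are classical for purely excitatory networks, by Perron–Frobenius theory. Theorem 3 gives the exact class of graphs to which they extend. On a calm graph, a stable state never undergoes a Hopf bifurcation, and its stability does not depend on the time constants.

*Remark* 2. The criterion can be checked in polynomial time, one strong component at a time. Without an EI pair, one only tests whether all cycles other than loops are positive, which is a two-colouring problem. With an EI pair, any cycle of five or more nodes makes $G$ oscillatory, whatever its sign. Such a cycle is found by listing the paths on five nodes and testing whether they can be closed. If there is none, only $O(n^4)$ cycles remain to be inspected.

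### Intuition behind the proofs

For a calm graph we start at an EI pair and remove the cycles around it, layer by layer. Because the rule of five fails, each layer adds either a single node or two non-resonant nodes. In both cases its phase lag stays between zero and half a period. The rest of the network can then only damp the pair, so any instability must be non-oscillatory. We next eliminate alternate nodes of the EI pairs. This gives a monotone system, whose least fixed point is stable.

For (O3) we connect the positive cycle to an EI pair through a chain of weak cycles of fast nodes. The chain passes the phase shift of the cycle on to the pair, where it cancels the damping.

### Oscillators in small circuits and in the basal ganglia

The following circuits have no negative cycles other than EI pairs, so Thomas' rule does not tell them apart.

- **Even rings.** Take a ring of at least three populations with an even number of inhibitory ones, and add one return connection that closes an EI pair. With three or four populations the circuit is calm. With five or more it is oscillatory.
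- **Trees.** A tree of reciprocal connections without self-connections is oscillatory exactly when it contains both an EI pair and a positive two-cycle.
- **Coupled modules.** Take two EII rings, each with one return connection that closes an EI pair. Let the two inhibitory nodes outside the pairs inhibit each other. This circuit is calm. Now insert one excitatory relay in either coupling connection. This creates a positive triangle with two resonant nodes, and the circuit becomes oscillatory.

Of the six basal ganglia cycles listed by ***Zang et al.*** (*2023*), five are of type (O1). The sixth is the pair formed by the subthalamic nucleus and the prototypical pallidal neurons. Suppose that lesions have cut every longer negative cycle. In a delay-free rate model, this pair can then abolish rest only through (O2), for example by subthalamic self-excitation, or through (O3).

## Discussion

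We have characterized the wiring diagrams on which a delay-free rate network can lose every stable fixed point. Counting inhibitory connections along single cycles does not suffice. Positive cycles matter through their length and through the way EI pairs are attached to them.

### Scope of the results

As in ***Zang et al.*** (*2023*) and ***Nozari et al.*** (*2022*), the oscillations considered here are those forced by the absence of a stable fixed point. On a calm graph we do not exclude a limit cycle that coexists with the resting state. For piecewise linear transfer functions we prove persistent non-convergent activity, and do not prove that it is periodic.

### Interaction between time constants and structure

The statements on calm graphs hold for all time constants, including equal ones. Our constructions on oscillatory graphs use unequal time constants and are not tuned to physiological values. We leave open which oscillatory graphs can lose their resting state when all time constants are equal.

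## Methods

A *P-matrix* has positive principal minors, and a *$P_0$-matrix* has nonnegative ones. Adding a positive diagonal matrix to a $P_0$-matrix gives a P-matrix. We use the following standard facts.

**Switching.** Replacing some $x_i$ by $-x_i$ preserves the signs of cycles and all principal minors. If a strongly connected graph has no negative cycle other than loops, it can be switched so that all edges other than loops are positive. To do so, give each node the sign of a path to it from a fixed root.

**M-matrices** (***Berman and Plemmons***, *1994*). Let $Z$ have nonpositive off-diagonal entries. Its eigenvalue of least real part is real and has a nonnegative eigenvector. If $Z$ is a $P_0$-matrix, its nonzero eigenvalues have positive real part. If $Z$ is a P-matrix, then $|(Z+iD)^{-1}|\le Z^{-1}$ entrywise for every real diagonal $D$.

**Fast nodes** (***Kokotović et al.***, *1986*). Give the nodes of a set $F$ the time constant $\varepsilon$, and suppose that $W_{FF}-I$ is stable. As $\varepsilon\to0$, the real parts of $|F|$ eigenvalues of $J$ tend to $-\infty$. The other eigenvalues tend to the roots of $\det(I+sT-W)$ at $\varepsilon=0$.

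**Complementarity** (***Samelson et al.***, *1958*). If $I-W$ is a P-matrix, then $x=[Wx+b]_+$ has exactly one solution for each $b$.

**Hopf bifurcation** (***Kuznetsov***, *2004*). In a smooth family of systems, let a simple pair $\pm i\omega$ cross the imaginary axis with positive speed, while the other eigenvalues have negative real part. Let $q$ and $\ell$ be right and left eigenvectors for $i\omega$, with $\ell^{\mathsf T}q=1$. Suppose that the vector field has no quadratic terms and has third derivative $Q$. If $\mathrm{Re}\,\ell^{\mathsf T}Q(q,q,\bar q)<0$, a stable limit cycle exists just after the crossing.

# Appendix 1

## Background on determinants and cycles

Put $M(s)=I+sT-W$. The eigenvalues of $J$ are the roots of $\det M(s)$. Let $\Delta_S$ be the principal minor of $M(s)$ on $S$, with $\Delta_\emptyset=1$. Let $w(\cdot)$ denote the product of the weights along a path or cycle. Then

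$$\Delta_S=\sum_{\mathcal F}\ \prod_{C\in\mathcal F}\big(-w(C)\big)\prod_{i\in S\text{ not covered by }\mathcal F}(1+s\tau_i),\tag{2}$$

where $\mathcal F$ runs over the families of disjoint cycles in $S$ (***Maybee et al.***, *1989*).

Suppose that $\Delta_U\ne0$, and take the Schur complement that eliminates $U$. By (2) and the corresponding expansion of cofactors, its diagonal entry at $a$ and its entry from $a$ to $b$ are

$$\frac{\Delta_{U\cup a}}{\Delta_U}=1+s\tau_a-\sum_Cw(C)\frac{\Delta_{U\setminus C}}{\Delta_U}\qquad\text{and}\qquad-\sum_\pi w(\pi)\frac{\Delta_{U\setminus\pi}}{\Delta_U}.\tag{3}$$

Here $C$ runs over the cycles through $a$ in $U\cup a$, and $\pi$ over the paths from $a$ to $b$ with interior in $U$.

Every subgraph of a calm graph is calm. The results on calm graphs therefore also apply when some weights vanish.

## Eigenvalues on calm graphs

Join two nodes when they form an EI pair. We call the connected components of this undirected graph *blocks*. A block may be a single node.

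**Lemma 1.** *Suppose that $G$ has neither (O1) nor (O2). A positive cycle that meets a block contains the whole block, and the two nodes of each EI pair of the block are consecutive on the cycle.*

*Proof.* A positive cycle $C$ that contains one node of a pair contains the other, since (O2) is absent. It therefore contains the block. If the nodes of a pair were not consecutive, each edge of the pair would close an arc of $C$ into a cycle of length at least three. The signs of these two cycles multiply to $-1$, which gives (O1). □

In the rest of this section $G$ is calm. For a subset $A$ of a block, let $\mu_A(s)$ be the part of the sum (2) for $\Delta_A$ that uses only negative cycles. These are EI pairs and negative loops. Let $B$ be a block and let $U$ be disjoint from it. Lemma 1 gives

$$\Delta_{B\cup U}=\mu_B\Delta_U-\sum_{\substack{C\text{ positive}\\B\subset C\subset B\cup U}}w(C)\Delta_{U\setminus C},\qquad\Delta_{A\cup U}=\mu_A\Delta_U\quad(A\subsetneq B).\tag{4}$$

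As in ***Heilmann and Lieb*** (*1972*), for $a\in A$ we have

$$\frac{\mu_A}{\mu_{A\setminus a}}=1+s\tau_a+[-W_{aa}]_++\sum_{b\in A\text{ paired with }a}|W_{ab}W_{ba}|\,\frac{\mu_{A\setminus\{a,b\}}}{\mu_{A\setminus a}}.$$

By induction, this ratio has positive real part when $\mathrm{Re}\,s\ge0$. So all roots of $\mu_A$ have negative real part. Factoring $\mu_A$ into real linear and quadratic factors shows that it is positive for real $s\ge0$, and that for $A\neq\emptyset$

$$0<\arg\mu_A(\sigma+i\omega)<|A|\pi/2\qquad(\sigma\ge0,\ \omega>0).\tag{5}$$

**Lemma 2.** *Let $\sigma\ge0$, and let $M(\sigma)$ be a $P_0$-matrix with a vanishing principal minor. Then $\det M(\sigma)=0$.*

*Proof.* Let $\Delta_S(\sigma)=0$. By the second identity in (4), we may discard the blocks that $S$ contains only in part. So we can assume that $S$ is a union of blocks. For any other block $B$, the first identity gives $\Delta_{B\cup S}\le0$, and hence $\Delta_{B\cup S}=0$. Add the blocks one at a time. □

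The next lemma is the central step. The phase property that it propagates is known in control theory as the negative imaginary property (***Lanzon and Petersen***, *2008*).

**Lemma 3.** *Let $\sigma\ge0$, and let $M(\sigma)$ be a $P_0$-matrix. Then $\det M(\sigma+i\omega)\ne0$ for all real $\omega\ne0$.*

*Proof.* Take $\omega>0$, and evaluate all minors at $\sigma+i\omega$. By induction on $n$, all proper principal minors are nonzero. The determinant factors over strong components, so we may assume that $G$ is strongly connected.

If $G$ has no EI pair, switching turns $T^{-1}M(\sigma)$ into a $P_0$-matrix with nonpositive off-diagonal entries. Then $-i\omega$ is not an eigenvalue of it, as required. So assume that $G$ has an EI pair. Every positive cycle then satisfies $|C|+r(C)\le4$.

**1. Ears are short.** Call a set $X$ a *core* if it induces a strongly connected graph that contains an EI pair. An *ear cycle* of $X$ is a positive cycle $C$ that meets $X$ and whose nodes outside $X$ form a single arc $P$, possibly empty. If $C$ meets $X$ in only one node, that node is resonant for $C$. In every case, therefore,

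$$|P|+\#\{\text{nodes of }P\text{ resonant for }C\}\le2.\tag{6}$$

**2. Ears lag by at most half a period.** Put $U=[n]\setminus X$ and $R=\Delta_{U\setminus P}/\Delta_U$. We claim that

- $\mathrm{Im}\,R\le0$, and
- $\mathrm{Re}\,R\ge0$ if $P$ is a single non-resonant node.

We use induction on $|U|$. If $P$ is empty, then $R=1$. Otherwise $X\cup P$ is a core, with smaller complement $U'=U\setminus P$. For $a\in P$ put $Y_a=\Delta_{U'\cup a}/\Delta_{U'}$.

We first show that $\mathrm{Im}\,Y_a\ge0$. A cycle through $a$ in $U'\cup a$ shares exactly one node with $C$, so it is not an EI pair. It is thus a loop or an ear cycle of $X\cup P$. Loops contribute real terms to (3), and the induction hypothesis applies to the other terms.

Next we show that $\mathrm{Re}\,Y_a\ge0$ if $a$ is not resonant for $C$. In that case the strong component $S$ of $a$ in $U'\cup a$ has no EI pair, and $Y_a=\Delta_S/\Delta_{S\setminus a}$. After switching, the restriction $Z$ of $M(\sigma)$ to $S$ has nonpositive off-diagonal entries. Suppose that $Z$ is a P-matrix, and put $S'=S\setminus a$. Then

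$$\mathrm{Re}\,Y_a=Z_{aa}-\mathrm{Re}\,Z_{aS'}(Z_{S'S'}+i\omega T_{S'})^{-1}Z_{S'a}\ \ge\ Z_{aa}-Z_{aS'}Z_{S'S'}^{-1}Z_{S'a}>0.$$

In general, apply this to $Z+\delta I$ and let $\delta\to0$.

If $P=\{a\}$, then $R=1/Y_a$ and the claim follows.

Now let $P$ be an edge $a\to b$. By (6), neither node is resonant. So $Y_a$ and $Y_b$ lie in the closed first quadrant, and $\mathrm{Im}(Y_aY_b)\ge0$. There is no path from $a$ to $b$ with nonempty interior in $U'$, because substituting it for the edge $a\to b$ would give an ear cycle of $X$ that violates (6). By (3), the determinant of the $2\times2$ Schur complement is therefore

$$\frac1R=Y_aY_b-\sum_{C'}w(C')\frac{\Delta_{U'\setminus C'}}{\Delta_{U'}},$$

where $C'$ runs over the cycles in $U$ that use the edge $a\to b$. A cycle of length two contributes a real term. The longer ones are ear cycles of $X\cup P$. Hence $\mathrm{Im}(1/R)\ge0$, which proves the claim.

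**3. Conclusion.** Take as core a block $B$ with at least two nodes, and put $U=[n]\setminus B$. By Lemma 1, the positive cycles through $B$ are ear cycles. By (4),

$$\det M/\Delta_U=\mu_B-\Sigma,\qquad\Sigma=\sum_Cw(C)\,\Delta_{U\setminus C}/\Delta_U.$$

- If $|B|=2$, then $\mathrm{Im}\,\Sigma\le0$.
- If $|B|=3$, each ear is empty or a single non-resonant node, so $\Sigma$ lies in the closed fourth quadrant.
- If $|B|=4$, each ear is empty, so $\Sigma$ is real and nonnegative.
- If $|B|\ge5$, there is no such cycle, so $\Sigma=0$.

In each case, (5) and $\mu_B\neq0$ give $\mu_B\ne\Sigma$. □

*Proof that statement 1 of Theorem 3 implies statements 2 and 3.* Let $\sigma_*$ be the least $\sigma\ge0$ for which $M(\sigma)$ is a $P_0$-matrix. For $\sigma>\sigma_*$ it is a P-matrix. By Lemma 3, the only possible eigenvalue with real part at least $\sigma_*$ is $\sigma_*$ itself.

If $I-W$ is a P-matrix, then $\sigma_*=0$ is not an eigenvalue, and $J$ is stable. Otherwise a principal minor vanishes at $\sigma_*$, and Lemma 2 shows that $\sigma_*\ge0$ is an eigenvalue. □

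## Stable fixed points on calm graphs

**Lemma 4.** *Let $G$ be calm and strongly connected, with a positive cycle. There are a proper subset $A$ of the nodes and a switching with the following properties. The only edges within $A$ are negative loops. Every path between two distinct nodes outside $A$, with interior in $A$, is positive.*

*Proof.* Let $B$ be a block with $m\ge2$ nodes. It lies on a positive cycle. This follows from Lemma 1 if $B=[n]$, and otherwise we take a cycle through an edge leaving $B$. Number its nodes $v_1,\dots,v_m$ along that cycle, so that each $v_jv_{j+1}$ is a pair. Call the edges $v_{j+1}\to v_j$ *backward*.

Suppose first that $m\ge3$ and that $v_mv_1$ is also a pair. By Lemma 1, the only positive cycles meeting $B$ are the two orientations of this ring. So $G$ is the ring, possibly with negative loops. Both orientations are positive, so $m$ is even. In this case we read indices modulo $m$.

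Otherwise, every positive cycle through $B$ traverses it from $v_1$ to $v_m$ or from $v_m$ to $v_1$. Suppose that both directions occur. The remaining arcs of two such cycles form a closed walk through $v_1$ that uses no edge of a pair of $B$. This walk contains a cycle through $v_1$ that is neither a loop nor a pair, and is therefore positive. This contradicts Lemma 1.

So all positive cycles traverse $B$ from $v_1$ to $v_m$. Every edge lies on a cycle. Apart from pair edges and negative loops, edges can therefore end in $B$ only at $v_1$, and start in $B$ only at $v_m$.

In both cases, deleting the backward edges of all blocks leaves a strongly connected graph without EI pairs. Switch so that its edges, other than loops, are positive. The backward edges are then negative.

Let $A$ consist of the even-numbered nodes of these blocks. A node $v_j\in A$ receives edges only from $v_{j\pm1}$ and from a possible negative loop. This gives the first property. Every backward edge has an end in $A$. A path of two edges through $v_j\in A$ with distinct ends uses either no backward edge or two. This gives the second property. □

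*Proof of Theorems 1a and 2a.* It suffices to find, for strongly connected $G$ and any $b$, a fixed point that is stable if it is regular. Indeed, we can then treat the strong components in topological order, each time freezing the earlier ones. The Jacobian at the resulting fixed point is block triangular. Each component of a fading TLN is fading, as one sees by starting all other nodes at $0$.

At a regular fixed point the Jacobian is $T^{-1}(\Theta W-I)$, with $\Theta\ge0$ diagonal. The part of Theorem 3 already proved applies to $\Theta W$.

If $G$ has no positive cycle, (2) shows that $I-\Theta W$ is always a P-matrix. A fixed point exists by Brouwer's theorem or by complementarity, and we are done. Otherwise take $A$ from Lemma 4, and let $e_j=\pm1$ be the signs of the switching.

**1. A monotone system.** For $i\in A$ we have $W_{ii}\le0$. So the equation $x_i=\phi(W_{ii}x_i+u)$ has a unique solution, which is a nondecreasing Lipschitz function of $u$. Use it to eliminate the nodes of $A$. For $j\notin A$ put

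$$y_j=e_jx_j,\qquad h_j(y)=e_j\big(\phi((Wx+b)_j)-x_j\big).$$

The zeros of $h$ correspond to the fixed points. By Lemma 4, $h_j$ is nondecreasing in $y_l$ for $l\ne j$. Hence $y\mapsto y+h(y)/L$ preserves the componentwise order for large $L$.

**2. A trapping box.** We write $\ll$ for strict inequality in all components. We claim that there are $y^-\ll y^+$ with $h(y^-)\gg0\gg h(y^+)$. If $\phi$ is bounded, large multiples of $-\mathbf 1$ and $\mathbf 1$ will do.

For a fading TLN, build $h^s$ in the same way from the equations $(1+s\tau_i)x_i=[(Wx)_i]_+$, for $s\ge0$. It is positively homogeneous and has the same monotonicity as $h$. Its only zero is $0$, since any other would give a solution $e^{st}x$ that does not fade.

Fix $\delta\in(0,1]$. For large $L$, the homogeneous map

$$y\mapsto h^s(y)+Ly+\delta\Big(\sum_j y_j\Big)\mathbf 1$$

preserves order and sends the unit simplex into the open positive orthant. By Brouwer's theorem, there is $y\gg0$ in the simplex with $h^s(y)+\delta\mathbf 1=\lambda y$. Two positive eigenvectors of an order-preserving homogeneous map have the same eigenvalue. So $\lambda=\lambda_\delta(s)$ is unique, and by compactness it is continuous in $s$. Summing the components shows that $\lambda_\delta(s)<0$ for $s\ge s_1$, with $s_1$ independent of $\delta$.

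Suppose that $\lambda_\delta(0)\ge0$ for every $\delta$. Then each $\lambda_\delta$ vanishes somewhere in $[0,s_1]$. Letting $\delta\to0$ gives a zero of some $h^s$ on the simplex, which is impossible. Hence $h^0(y)\ll0$ for some $y\gg0$. Since $h-h^0$ is bounded, a large multiple of $y$ serves as $y^+$. The same argument for $-h^s(-y)$ gives $y^-$.

**3. The least zero is stable.** Iterating $y\mapsto y+h(y)/L$ from $y^-$ gives a zero $y^*\gg y^-$. It lies below every $y\ge y^-$ with $h(y)\le0$.

Suppose that the corresponding fixed point is regular. Up to switching, $Dh(y^*)$ is the Schur complement of the $A$-block in $\Theta W-I$, so it is invertible. Its rightmost eigenvalue $\lambda$ is real, with an eigenvector $v\ge0$.

If $\lambda>0$, then $h(y^*-\eta v)\le0$ for small $\eta>0$. This holds by linearization where $v_j>0$, and by monotonicity where $v_j=0$. It contradicts the minimality of $y^*$. So $\lambda<0$.

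The fixed point is therefore stable when the nodes of $A$ are fast and the others have time constant $1$. By statement 3 of Theorem 3, it is stable for all time constants. □

## Instability on oscillatory graphs

A *chain* is a sequence of cycles in which consecutive cycles intersect in one directed path, possibly a single node, and non-consecutive cycles are disjoint.

The union of a chain has no cycles other than its members. Indeed, each new member adds a path from the end of the shared path back to its start, and the only way to close it in the earlier union is the shared path. Each member also has an edge not used by earlier ones, so the magnitudes of the cycle weights can be prescribed independently.

**Lemma 5.** *Suppose that $G$ has (O3) but neither (O1) nor (O2). Then $G$ contains a chain of one of two types, in which $C_1,\dots,C_m$ are positive and $N,N'$ are EI pairs.*

- *Type I: $C_1,\dots,C_m,N$, where three nodes of $C_1$ lie on no other member.*
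- *Type II: $N',C_1,\dots,C_m,N$, where some $C_k$ with $1<k<m$ is a triangle that meets each of its neighbours in one node.*

*Proof.* Let $D_0$ be a positive cycle in the strong component of an EI pair. Take a shortest sequence of cycles $D_0,D_1,\dots,D_l$ in which consecutive cycles meet and $D_l$ is an EI pair. In any such sequence, non-consecutive cycles are disjoint and all cycles but the last are positive.

For $j=1,\dots,l-1$ in turn, pick a node of $D_j\cap D_{j+1}$. Follow $D_j$ forwards and backwards from it until reaching $D_{j-1}$, and close this arc along $D_{j-1}$. Replace $D_j$ by the resulting cycle. The sequence remains shortest. By Lemma 1, $D_l$ shares an edge with $D_{l-1}$. So we have a chain, which we call a *tether* of $D_0$.

If $a$ is resonant for $D_0$, we can make the same construction with $D_1,\dots,D_l$ restricted to the strong component in the definition of resonance. This gives a tether that meets $D_0$ only at $a$. It has $l\ge2$, since (O2) is absent.

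**Cycles of length at least five.** Either three nodes of $D_0$ lie outside $D_1$, or three lie on $D_1$. In the first case the tether has type I. In the second case it has type I once $D_0$ is dropped.

**Cycles of length four with a resonant node.** The tether at that node has type I.

**Triangles.** Suppose that neither of these cases occurs. Then there is a positive triangle $C$, say $a\to b\to c\to a$, with $a$ and $b$ resonant. Take tethers $C,A_1,A_2,\dots$ at $a$ and $C,B_1,B_2,\dots$ at $b$. If they have no common node outside $C$, together they form a chain of type II. Suppose instead that they share a node $v\notin C$.

Call a strong component of $G\setminus C$ *crossing* if it is visited by a walk from $a$ to $b$ with interior outside $C$. Erasing closed subwalks turns such a walk into a path that visits the same components. With $b\to c\to a$, this path forms a cycle. The cycle has at most four nodes, so the path has one interior node, and that node is not resonant for it. Thus no crossing component contains an EI pair.

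The component of $v$ is crossing. The components containing $A_2\cup A_3\cup\cdots$ and $B_2\cup B_3\cup\cdots$ are not. So $v\in A_1\cap B_1$. Moreover, a node $\alpha\in A_1\cap A_2$ cannot lie on the arc of $A_1$ from $a$ to $v$. Likewise, a node $\beta\in B_1\cap B_2$ cannot lie on the arc of $B_1$ from $v$ to $b$.

There is therefore a walk from $b$ to $a$, with interior outside $C$, that visits $\beta$, $v$ and $\alpha$ in this order. The component of $v$ differs from those of $\beta$ and $\alpha$, and it is visited between them, so all three are distinct. Erasing closed subwalks and adding the edge $a\to b$ gives a cycle with at least five nodes. This case was excluded. □

By the *gain* $\kappa$ of a node we mean a factor that multiplies its row of $W$.

**Lemma 6.** *An oscillatory graph has a subgraph $H$, with weights, positive time constants and a node $c$, such that the following hold.*

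*(i) As the gain of $c$ increases through $1$, a simple pair of nonreal eigenvalues of $J$ crosses the imaginary axis with positive speed. All other eigenvalues have negative real part.*

*(ii) Either $I-W$ is a P-matrix, or $H$ consists of a positive cycle and an EI pair $\{c,e\}$ that meet only at $c$. In the second case their weights are $2\nu$ and $-4\nu$, with $\nu$ close to $1$.*

*Proof.* We first give some nodes the time constant $0$. In each case the weight matrix on these nodes will have spectral radius below one. By the fact on fast nodes and the implicit function theorem, a crossing then persists when $0$ is replaced by a small $\varepsilon$. It occurs at a gain $\nu$ close to $1$, which we absorb into $W$.

**Case (O1).** Give the cycle the weight $-8$. Give three of its nodes the time constant $1$, and let $c$ be one of them. The characteristic equation is $(1+s)^3=-8\kappa$. One root is negative, and the other two have real part $\kappa^{1/3}-1$. By (2), $I-W$ is a P-matrix.

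**Case (O2).** Give the positive cycle the weight $2$ and the pair the weight $-4$, and put $\tau_c=\tau_e=1$. The characteristic equation is

$$(1+s)^2-2\kappa(1+s)+4\kappa=0.\tag{7}$$

For $0<\kappa<4$ its roots are nonreal, with real part $\kappa-1$.

**Case (O3).** We may assume that (O1) and (O2) are absent. Let $H$ be the union of the chain in Lemma 5.

*Parameters.* In type I, put $k=1$. Give the time constant $2$ to three nodes lying only on $C_1$, and let $c$ be one of them. In type II, let $c$ be the third node of the triangle $C_k$, and put $\tau_c=1$.

Give $N$ the weight $-\gamma^{-2}$ and both its nodes the time constant $1/\gamma$. Give $N'$ the weight $-\gamma'^{-2}$ and both its nodes the time constant $1/(\gamma'\omega')$. All other time constants are $0$. The minors of $N$ and $N'$, divided by their values at $s=0$, are

$$z(s)=\frac{(s+\gamma)^2+1}{1+\gamma^2},\qquad\tilde z(s)=\frac{(s/\omega'+\gamma')^2+1}{1+\gamma'^2}.$$

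Let $p_j$ be $w(C_j)$, divided by $1+\gamma^{-2}$ if $C_j$ contains $N$, and by $1+\gamma'^{-2}$ if it contains $N'$. We take $p_j=p:=1/(4m)$ for $j\notin\{k,m\}$, and $p_k,p_m\le p$.

Let $\zeta_j(s)$ be the product of $1+s\tau_i$ over $C_j$, with the two factors of a pair replaced by $z$ or $\tilde z$. Let $\zeta$ be the same product over all of $H$. Summing over the pairs in (2) shows that $\det M$ is a positive multiple of $\zeta E_m$, where

$$E_j=E_{j-1}-\frac{p_j}{\zeta_j}E_{j-2},\qquad E_0=E_{-1}=1.$$

Thus $E_j$ is the sum of $\prod(-p_l/\zeta_l)$ over the families of disjoint cycles among $C_1,\dots,C_j$. Whenever all $|\zeta_l|\ge1$, any such sum, over any subset of the cycles, satisfies

$$|\text{sum}-1|\le e^{1/4}-1<0.3.\tag{8}$$

Applied at $s=0$ to each principal minor, (8) shows that $I-W$ is a P-matrix. Applied to $\det(I-W_{FF}/\xi)$ for $|\xi|\ge1$, it shows that the fast nodes $F$ have spectral radius below one.

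Put $t_j=1-E_j/E_{j-1}$, so that $t_0=0$ and $t_j=p_j/(\zeta_j(1-t_{j-1}))$. Then

$$\zeta E_m=\Xi(s)\big(z(s)-p_mf(s)\big),\qquad\Xi=\frac{\zeta}{z}E_{m-1},\quad f=\frac{z\,t_m}{p_m}.\tag{9}$$

Here $\Xi$ is a cubic polynomial and $\Xi f$ is a polynomial of degree at most three. Neither depends on $\gamma$ or $p_m$. The gain $\kappa$ of $c$ multiplies $p_k$ and no other $p_j$. When $k=m$ we include this factor in $f$. We shall arrange that, at $\kappa=1$,

$$\Xi\text{ has no root with }\mathrm{Re}\,s\ge0,\qquad\mathrm{Im}\,f(i)>0,\qquad\partial_\kappa\mathrm{Im}\,f(i)>0.\tag{10}$$

*Type I.* The condition on $\Xi$ follows from (8). Also $(1+2i)^{-3}=(-11+2i)/125$ has positive imaginary part. If $m=1$, then $f=\kappa(1+2s)^{-3}$ and (10) holds. If $m>1$, we have obtained $\mathrm{Im}\,t_k(i)/p_k>0$.

*Type II.* First let $\gamma'=0$, so that $\tilde z(i)=1-\omega'^{-2}$. We want $t_{k-1}(i)=2$. Solving backwards by $t_{j-1}=1-p/t_j$ gives values in $[1/2,1)$, and then $\tilde z(i)=p/t_1\in(0,1)$. This determines $\omega'$. We obtain

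$$t_k(i)/p_k=-1/(1+i),$$

which has positive imaginary part. Fix $\gamma'>0$ small enough that this remains true.

For $p_k=0$, $\Xi$ is a nonzero multiple of $(1+s)(\tilde z(s)-z_0)$. Here $z_0$ is $p$ times a ratio of two sums as in (8), so $0<z_0<1$. If $\gamma'$ is small, the roots of $\tilde z=z_0$ have real part $-\gamma'\omega'<0$. So the condition on $\Xi$ holds for small $p_k$.

*Both types, with $k<m$.* The function $f=1/(1-t_{m-1})$ is obtained from $t_k$ by iterating $t\mapsto p/(1-t)$ and then applying $t\mapsto1/(1-t)$. This composition is real on the real axis, and it is analytic with positive derivative at $0$. So $\mathrm{Im}\,f(i)$ and its $\kappa$-derivative both have the form $c_0p_k+O(p_k^2)$, with $c_0>0$. Fixing $p_k$ small gives (10).

*The crossing.* For small $\gamma$ and $p_m$, three roots of (9) are close to those of $\Xi$. The other two are a simple root

$$\lambda=i-\gamma+\frac{p_mf(i)}{2i}+O(\gamma^2+p_m^2)$$

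and its conjugate. This expansion can be differentiated in $\kappa$. By the implicit function theorem, $\mathrm{Re}\,\lambda=0$ at $\kappa=1$ for some

$$\gamma=\tfrac12p_m\,\mathrm{Im}\,f(i)+O(p_m^2)>0.$$

By (10), $\partial_\kappa\mathrm{Re}\,\lambda>0$ when $p_m$ is small. □

To pass from $H$ to $G$, give the remaining nodes the time constant $1$. Give the remaining edges small weights of the correct sign. We call these the *extra weights* and always choose them last. The crossing and the P-matrix property persist. Just after the crossing, $J$ is hyperbolic and unstable.

*End of the proof of Theorem 3.* Let $G$ be oscillatory. Statement 2 fails at the crossing. If $I-W$ is a P-matrix, statement 3 fails just after it. In case (O2), statement 3 fails just before it: $J$ is stable, while the principal minor on the positive cycle is close to $-1$. □

*Proof of Theorems 1b and 1c.* For each $W$, choose $b$ so that $x^*=\phi(u_0)\mathbf 1$ is a fixed point at which every input equals $u_0$. Its Jacobian is $J$.

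Before adding the extra weights, multiply row $c$ of $W$ by a large number $\Lambda$ and divide column $c$ by $\Lambda$. This conjugation changes no cycle weight and no eigenvalue.

*Uniqueness.* Any fixed point $x$ satisfies $x-x^*=\Theta W(x-x^*)$, where $\Theta$ is a diagonal matrix of difference quotients $\theta_i\in[0,1]$. The determinant $\det(I-\Theta W)$ is affine in each $\theta_i$. At the vertices of the cube its values are the principal minors of $I-W$. If these are positive, then $x=x^*$.

In case (O2), all weights entering $e$ are small and $\phi$ is bounded. So the input of $e$ stays near $u_0$, and we may take $\theta_e\ge1/2$. Without the extra weights,

$$\det(I-\Theta W)\ge1-2\nu\kappa\theta_c+4\nu\kappa\theta_c\theta_e\ge1.$$

By compactness the determinant stays positive with small extra weights. Again $x=x^*$.

*Non-convergence.* Solutions are bounded because $\phi$ is. Just after the crossing, the local stable manifold of $x^*$ has codimension two. The flow maps are bi-Lipschitz, so the initial states that converge to $x^*$ form a null set. This proves Theorem 1b.

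*The limit cycle.* The slope is maximal at $u_0$, so $\phi''(u_0)=0$ and there are no quadratic terms. Let $\kappa_j$ be the gain of node $j$. The critical eigenvalue satisfies $\partial\lambda/\partial\kappa_j=\ell_j(Wq)_j/\tau_j$. Hence

$$\mathrm{Re}\,\ell^{\mathsf T}Q(q,q,\bar q)=\phi'''(u_0)\sum_j|(Wq)_j|^2\,\mathrm{Re}\frac{\partial\lambda}{\partial\kappa_j}.$$

The term $j=c$ of the sum is positive, by Lemma 6. The conjugation multiplies it by $\Lambda^2$ and leaves the other terms unchanged. So the whole expression is negative for large $\Lambda$, and it stays negative with small extra weights. The Hopf theorem gives Theorem 1c. □

*Proof of Theorem 2b.* Choose $x^*\gg0$ and put $b=(I-W)x^*$. Then $x^*$ is a fixed point with full support and Jacobian $J$. We must prove uniqueness, boundedness and fading. Non-convergence then follows as above.

Let $W_+$ be the positive part of $W$. Solutions satisfy

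$$T\dot x\le-x+W_+x+[b]_+.$$

If $W_+$ has spectral radius below one, comparison with this linear system gives boundedness, fading and a bound on the fixed points.

**1. When $I-W$ is a P-matrix.** The fixed point is unique by complementarity. By Dale's law, $W_+$ has the same spectral radius as the restriction $W_{EE}\ge0$ of $W$ to the excitatory nodes. This radius is below one, because $I-W_{EE}$ is a P-matrix.

**2. In case (O2).** Take $\kappa=3/2$ in (7), so that the two cycle weights are $3$ and $-6$. For small $\varepsilon$, $J$ is hyperbolic and unstable. We begin without extra weights.

*Boundedness and fading.* If the positive cycle contains an inhibitory node, then $W_+$ is nilpotent and the comparison applies. It still applies with small extra weights.

Otherwise $c$ is excitatory. Rescale the variables so that all weights not entering $c$ equal $1$. For $b=0$ and $\varepsilon=0$ the system on $H$ is

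$$\dot x_c=-x_c+[3x_c-6x_e]_+,\qquad\dot x_e=-x_e+x_c.$$

If $x_c>0$, the ratio $\rho=x_e/x_c$ satisfies $\dot\rho=1-\rho[3-6\rho]_+\ge5/8$. So the bracket vanishes for all $t\ge1$, and solutions decay uniformly.

For $\varepsilon>0$, the other nodes of the positive cycle are linear filters of unit gain. Fix a time interval and take $|x(0)|\le1$. By Gronwall's inequality, $x$ and $\dot x_c$ are bounded there independently of $\varepsilon$. Each filter therefore differs from $x_c$ by $O(\varepsilon+e^{-t/(2\varepsilon)})$, and $(x_c,x_e)$ converges uniformly to the planar solution.

By homogeneity, there is $t_0$ with $|x(t_0)|\le|x(0)|/3$ for small $\varepsilon$. Fix such an $\varepsilon$. With inputs and small extra weights, Gronwall's inequality gives

$$|x(t_0)|\le|x(0)|/2+\mathrm{const}\cdot|b|.$$

This again yields boundedness, fading and a bound on the fixed points.

*Uniqueness.* Take $x^*_e$ large and all other entries of $x^*$ equal to $1$. Without extra weights, a fixed point is determined by $x_c\ge0$. As a function of $x_c$, the input to $c$ through the positive cycle has slope at most $3$. The input through $e$ has slope $-6$ while $e$ is active, and slope $0$ otherwise.

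If $c$ is excitatory, then $e$ is always active. If $c$ is inhibitory, then $e$ stays active until the successor of $c$ on the positive cycle has been silenced. From then on, the input through that cycle is constant.

In both cases the total input to $c$ is nonincreasing in $x_c$, so the fixed point is unique. It is regular, and the fixed points stay bounded under small changes of $W$. Uniqueness therefore persists with small extra weights. □
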